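\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}

\title{\LARGE \bf Counting the Topology Switches Needed to Overcome Modal Barriers to Network Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of $N$ identical continuous-time linear subsystems are considered, in which couplings and external inputs act through the same input matrix, and a fixed set of $M<N$ subsystems is actuated. Network-invariant modes obstruct sparse control of such networks when the topology is constant. We ask how many times the topology must change to restore controllability, if the network matrices and switching times can be chosen freely. Either no number of switches suffices, or the minimum is $\rho N/M+O(1)$. Here $\rho$ is an explicit rational invariant of the subsystem, and the error is bounded in terms of the subsystem's order alone. The lower bound holds for all network matrices, while the upper bound is met by undirected diffusive ones with positive weights. The invariant vanishes exactly when no nonzero quotient of the subsystem has only network-invariant modes. In that case any controllable topology can be retained, and it is enough to change the overall coupling gain once per network-invariant mode, counted with multiplicity. This last count is sharp in the worst case.
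\end{abstract}

\section{Introduction}

Networks of identical, linearly-coupled subsystems serve as models both for engineered infrastructures and for teams of autonomous agents. When the subsystems have several inputs and outputs, controllability of the subsystem and of the topology do not together imply controllability of the network. A number of studies have therefore developed finer algebraic and structural tests \cite{wang,hao,trumpf,zhang}. Xue and Roy \cite{xr} traced the difficulty to \emph{network-invariant modes}, which are subsystem eigenvalues that no scalar coupling can move. They showed, for diagonalizable network matrices, that one such mode forces a fixed fraction of the subsystems to be actuated, and sometimes all of them. Their remedy is to redesign the subsystem interfaces, which is usually not possible in a built network.

These results concern constant topologies. Yet a network whose interfaces are hardwired may still allow its links to be reweighted from time to time. This note asks \emph{how many times the topology must change} before a modal barrier gives way. We find that subsystems fall into three classes, for which the required number of switches is 1) bounded independently of the network's size, 2) asymptotically proportional to the number of subsystems per actuator, or 3) infinite. We obtain the sharp worst-case bound for the first class, and the exact constant of proportionality for the second. For instance, the two examples in \cite{xr} that require actuation at every node can be controlled from one node of an arbitrarily long path, after one arbitrarily small change in the coupling gain.

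The benefit of time variation is itself well known. Anderson and Moore used it to remove decentralized fixed modes \cite{am}. Controllability of switched systems has a geometric characterization \cite{sgl}, and graph conditions are available for multi-agent systems with switching topologies \cite{llc}. General bounds on the length of a controllable switching sequence \cite{jwg,mg} grow with the dimension of the full state, and so do not distinguish the first two classes. Li et al.\ \cite{li} measured the number of snapshots needed to control empirical temporal networks with scalar nodes. Closest in spirit is the work of Yin et al.\ \cite{yin}, which relates the number of switches to the size of a structurally controllable ensemble. There, the members of the ensemble share only a sparsity pattern, and their entries can be chosen freely. Here the subsystems are numerically identical and unalterable, which is the source of the barrier. To our knowledge, the number of switches has not been determined in this setting.

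Section II describes the model. Section III collects basic facts on reachable subspaces under switching. Section IV develops the three scenarios.

\section{Model}

We use the model of \cite{xr}, with a network matrix that may vary in time:
\begin{equation}\label{full}
\dot{\bf x}=\big(I_N\otimes A+G(t)\otimes BC\big){\bf x}+(S\otimes B){\bf u}.
\end{equation}
The \emph{subsystem} is specified by $A\in\RR^{n\times n}$, $B\in\RR^{n\times m}$ and $C\in\RR^{m\times n}$. The columns of $S\in\RR^{N\times M}$ are the indicator vectors of the $M\ge1$ actuated nodes. We abbreviate
\[
D=BC,\qquad F(G)=I_N\otimes A+G\otimes D .
\]

A \emph{schedule with $K$ phases} applies real network matrices $G_1,\dots,G_K$ in turn, for positive durations $t_1,\dots,t_K$. It thus involves $K-1$ switches. Its \emph{reachable subspace} $L$ is the set of states that can be reached from the origin at the end of the last phase. The schedule is \emph{controllable} if $L$ is the whole state space, in which case any initial state can be steered to any final state. All subspaces are complexified in what follows, which does not affect their dimensions.

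Two special types of schedule are used. A \emph{gain schedule} for a given matrix $G$ has $G_k=\sigma_kG$ with real $\sigma_k$. An \emph{undirected schedule} has every $G_k$ in the space $\mathcal U_N$ of real symmetric matrices with zero row sums. The phrase ``almost every'' (a.e.) refers to Lebesgue measure on the parameters $(\sigma_k,t_k)$ or $(G_k,t_k)$. Hence a property of a.e.\ gain schedule can be achieved with gains arbitrarily close to $1$. Likewise, a property of a.e.\ undirected schedule can be achieved with all edge weights positive. The \emph{path matrix} is the element $G$ of $\mathcal U_N$ with unit weights on the path $1,2,\dots,N$. For this matrix, $(G,e_1)$ is controllable.

A \emph{network-invariant mode} is a number that is an eigenvalue of $A+\lambda D$ for every $\lambda\in\CC$ \cite{xr}. These modes are the roots of the monic greatest common divisor $\phi(s)$ of the polynomials $\det(sI-A-\lambda D)$, $\lambda\in\CC$. We call $\nu=\deg\phi$ the \emph{number of network-invariant modes}.

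\section{Reachable Subspaces under Switching}

It is convenient to consider a general family of pairs $(F(z),E(z))$ of complex matrices, which depend polynomially on a real vector $z$. A phase is described by $\theta_k=(z_k,t_k)$. Let $R_k$ be the controllable subspace of $(F(z_k),E(z_k))$, and let $\Phi_k=e^{t_kF(z_k)}$. By variation of constants (see e.g.\ \cite{sgl,li}), the reachable subspace is
\begin{equation}\label{reach}
L(\theta_1,\dots,\theta_K)=\sum_{k=1}^K\Phi_K\cdots\Phi_{k+1}R_k .
\end{equation}
Since $\Phi_kR_k=R_k$, the subspaces $L_k$ reached after $k$ phases satisfy
\begin{equation}\label{rec}
L_k=\Phi_k(L_{k-1}+R_k),\qquad L_0=0 .
\end{equation}
The subspace \eqref{reach} is the column space of a matrix that is analytic in the parameters. Its dimension therefore takes its maximum value, denoted $r_K$, almost everywhere.

The following observation will be used twice to produce invariant subspaces.

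\begin{lemma}\label{shift}
Let $\gamma(\theta)$ be an invertible matrix depending continuously on $\theta$. Let $W(\theta_1,\dots,\theta_K)$ be a subspace, defined almost everywhere, such that
\[
W(\theta_2,\dots,\theta_{K+1})=\gamma(\theta_{K+1})W(\theta_1,\dots,\theta_K)\quad\text{a.e.}
\]
Then $W$ is a.e.\ equal to a fixed subspace, which is invariant under every $\gamma(\theta)$.
\end{lemma}

\begin{proof}
Applying the identity $K$ times gives, almost everywhere,
\[
W(\theta_{K+1},\dots,\theta_{2K})=\gamma(\theta_{2K})\cdots\gamma(\theta_{K+1})W(\theta_1,\dots,\theta_K).
\]
By Fubini's theorem, we can fix $\theta_{K+1},\dots,\theta_{2K}$ so that this holds for a.e.\ $\theta_1,\dots,\theta_K$. Thus $W$ is a.e.\ constant. Its value is invariant under a.e.\ $\gamma(\theta)$, and by continuity under all of them.
\end{proof}

Additional phases have diminishing returns, but they keep contributing until nothing is left to gain. The first half of the next proof mirrors the usual argument that the block entropy of a stationary process is concave.

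\begin{lemma}\label{concave}
Let $L_\infty$ be the smallest subspace that contains every $\im E(z)$ and is invariant under every $F(z)$. Then, for $K\ge1$,
\[
0\le r_{K+1}-r_K\le r_K-r_{K-1},
\]
and $r_{K+1}>r_K$ unless $r_K=\dim L_\infty$.
\end{lemma}

\begin{proof}
Write the sum \eqref{reach} for $K+1$ phases as $X+Y+Z$, where $X$ is its first term and $Z$ its last. Almost everywhere, $\dim Y=r_{K-1}$ and $\dim(X+Y)=\dim(Y+Z)=r_K$. Adding $Z$ to $X+Y$ gains no more dimensions than adding it to $Y$, which gives the inequalities.

If $r_{K+1}=r_K$, then $Y+Z=X+Y$ a.e. This is the hypothesis of Lemma \ref{shift}, for the subspace $L$ and $\gamma(z,t)=e^{tF(z)}$. So $L$ is a.e.\ a fixed subspace, invariant under all $F(z)$. This subspace contains $\im E(z)$ for a.e.\ $z$, hence for all $z$. It therefore contains $L_\infty$, and the reverse inclusion follows from \eqref{reach}.
\end{proof}

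For the network \eqref{full}, the limiting subspace is easily identified.

\begin{lemma}\label{limit}
Suppose that $(A,D)$ and $(G,S)$ are controllable. Then $L_\infty=\CC^N\otimes\CC^n$ for any family of network matrices that includes $0$ and $G$.
\end{lemma}

\begin{proof}
The subspace $L_\infty$ is invariant under $I\otimes A$ and $G\otimes D$. Since $\im D\subseteq\im B$, the pair $(A,B)$ is controllable, so $L_\infty\supseteq\im S\otimes\CC^n$. If $L_\infty$ contains $v\otimes\CC^n$, then it contains $Gv\otimes\im D$, and hence $Gv\otimes\CC^n$. Controllability of $(G,S)$ completes the proof.
\end{proof}

Finally, gain schedules have a useful \emph{feedback invariance}. For any real $M\times N$ matrix $J$, the substitution ${\bf u}={\bf v}+\sigma_k(J\otimes C){\bf x}$ in phase $k$ replaces $G$ by $G+SJ$. It leaves the set of state trajectories, and therefore $L$, unchanged.

\section{A Trichotomy of Switching Scenarios}

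The number of switches turns out to depend on whether some self-contained part of the subsystem has \emph{only} network-invariant modes. Let $W\subseteq\CC^n$ be invariant under $A$ and $D$. The maps $A$, $D$ and $B$ then pass to the \emph{quotient} $Q=\CC^n/W$, where we denote them by the same letters. The image of the state in $\CC^N\otimes Q$ obeys a network model of its own, whose reachable subspace is the image of $L$.

\begin{definition}
A quotient $Q$ is \emph{isospectral} if the characteristic polynomial of $A+\lambda D$ on $Q$ does not depend on $\lambda$. The zero quotient is included.
\end{definition}

For an isospectral $Q$, let $P(Q)\subseteq Q[\lambda]$ be the complex linear span of the polynomial vectors
\[
(A+\lambda D)^kBv,\qquad k\ge0,\ v\in\CC^m .
\]
By the Cayley--Hamilton theorem, the powers $k<\dim Q$ suffice. So the elements of $P(Q)$ have degree less than $n$, and $\dim P(Q)\le n^2$. Let $P_0(Q)$ be the subspace of constant polynomials in $P(Q)$.

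\begin{definition}
The \emph{yield} of an isospectral quotient is $h(Q)=\dim P(Q)-\dim P_0(Q)$. The \emph{switching ratio} of the subsystem is
\[
\rho=\max_Q\frac{\dim Q}{h(Q)},
\]
where $Q$ ranges over the nonzero isospectral quotients. We set $\rho=0$ if there are none, and $\rho=\infty$ if one of them has zero yield.
\end{definition}

The yield can be computed as a rank, since it is the dimension of the span of the polynomials $((A+\lambda D)^k-A^k)Bv$ with $k<n$. For $M<N$, we will establish the following scenarios.
\begin{enumerate}
\item If $\rho=0$, then $\nu$ switches suffice for every $N$.
\item If $0<\rho<\infty$, the minimum number of switches is $\rho N/M+O(1)$.
\item If $\rho=\infty$, no schedule is controllable.
\end{enumerate}

The scenarios can be told apart by linear algebra. Let $U(\lambda)=\im\phi(A+\lambda D)$. Let $W_0$ be the smallest subspace that is invariant under $A$ and $D$ and contains every $U(\lambda)$. Real and complex $\lambda$ give the same $W_0$.

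\begin{lemma}\label{class}
A quotient $\CC^n/W$ is isospectral if and only if $W\supseteq W_0$. In particular, $\rho=0$ if and only if $W_0=\CC^n$. Further, $\rho$ is finite if and only if $(A,D)$ is controllable, and then $\rho\le\nu$.
\end{lemma}

\begin{proof}
The characteristic polynomial of an isospectral quotient $Q$ divides $\phi$. Hence $\dim Q\le\nu$ and $\phi(A+\lambda D)$ vanishes on $Q$, which means $W\supseteq W_0$. Conversely, if $W\supseteq W_0$, the eigenvalues on $Q$ lie among the roots of $\phi$ for all $\lambda$. By continuity, the characteristic polynomial is constant.

If $(A,D)$ is uncontrollable, there is $w\ne0$ with $w^TA=\mu w^T$ and $w^TD=0$. Then $\CC^n/\ker w^T$ is isospectral and has zero yield. Now let $(A,D)$ be controllable, and suppose $h(Q)=0$. On $Q$ we then have $(A+\lambda D)^kB=A^kB$ for all $k$, so $DA^kB=0$ for all $k$. Controllability of $(A,B)$ gives $D=0$ on $Q$, and controllability of $(A,D)$ gives $Q=0$. Thus every nonzero isospectral quotient has $h(Q)\ge1$, and $\rho\le\nu$.
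\end{proof}

The third scenario follows at once. With $w$ as in the proof, an unactuated node $i$ satisfies $w^T\dot{\bf x}_i=\mu w^T{\bf x}_i$ under every schedule. This obstruction is known for constant topologies \cite{wang}. We turn to the other two scenarios.

\subsection{Scenarios without Isospectral Quotients}

The part of the network state that lies in $W_0$ can be reached with a bounded number of gain changes.

\begin{lemma}\label{fast}
Let $(G,S)$ be controllable. Then $L\supseteq\CC^N\otimes W_0$ for a.e.\ gain schedule with $\nu+1$ phases.
\end{lemma}

\begin{proof}
We first note that, for $\sigma\ne0$, every uncontrollable eigenvalue $\mu$ of $(F(\sigma G),S\otimes B)$ is network-invariant. This is a mode-by-mode form of \cite[Theorem 2]{xr}. Indeed, $\mu$ is an eigenvalue of $F(\sigma G+SJ)$ for every $J$. By pole placement, all eigenvalues of $\sigma G+SJ$ can be put at any real $\lambda$. Triangularizing this matrix shows that $\mu$ is an eigenvalue of $A+\lambda D$. This holds for every real $\lambda$, and hence for every complex $\lambda$. Consequently, when $\sigma_k\neq0$, the subspace $R_k$ contains the generalized eigenspaces of $F(\sigma_kG)$ for all eigenvalues that are not network-invariant.

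Write $\det(sI-A-\lambda D)=\phi(s)\psi(s,\lambda)$. No $\mu$ makes $\psi(\mu,\cdot)$ vanish identically, so $\psi(\cdot,\lambda)$ is coprime to $\phi$ for all but finitely many $\lambda$. For such $\lambda$, the subspace $U(\lambda)$ has dimension $n-\nu$. It is the sum of the generalized eigenspaces of $A+\lambda D$ for the eigenvalues that are not network-invariant.

By feedback invariance and a change of coordinates $T\otimes I_n$, we may assume that $G$ is diagonal with nonzero real entries $\lambda_i$. The change of coordinates preserves $\CC^N\otimes W_0$. For a.e.\ choice of gains, we then have $R_k\supseteq e_i\otimes U(\sigma_k\lambda_i)$ for all $i$ and $k$. By \eqref{reach}, $L$ contains $e_i\otimes L^{(i)}$. Here $L^{(i)}$ is the reachable subspace of the $n$-dimensional family
\[
\big(A+zD,\ \phi(A+zD)\big)
\]
under the phases $(\sigma_k\lambda_i,t_k)$. This family has $r_1=n-\nu$ and $L_\infty=W_0$. Lemma \ref{concave} gives $r_{\nu+1}=\dim W_0$. Thus, almost everywhere, $L^{(i)}=W_0$ for all $i$.
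\end{proof}

\begin{theorem}\label{bounded}
Suppose that $\rho=0$ and that $(G,S)$ is controllable. Then a.e.\ gain schedule with $\nu+1$ phases is controllable.

The count cannot be lowered in general. For each $\nu\ge1$, there is a subsystem with $\rho=0$ and $\nu$ network-invariant modes for which no schedule of any type with at most $\nu$ phases is controllable when $N>\nu^2M$.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas \ref{class} and \ref{fast}.

For the second, take $n=\nu+1$, $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, and $B=C^T=e_1$. The characteristic polynomial of $A+\lambda D$ is $(s-\lambda)s^\nu$, so $\phi=s^\nu$. For $\lambda\ne0$, the space $U(\lambda)$ contains a vector with nonzero first entry. Applying $D$ and then powers of $A$ shows that $W_0=\CC^n$, so $\rho=0$.

For any $G$, the matrix $F(G)^\nu$ vanishes on $\CC^N\otimes\operatorname{span}(e_2,\dots,e_n)$, so its rank is at most $N$. The controllable subspace lies in the sum of $\im F(G)^\nu$ and the spaces $F(G)^i\im(S\otimes B)$ with $i<\nu$. Hence $\dim R_k\le N+\nu M$. With at most $\nu$ phases, $\dim L\le\nu N+\nu^2M<nN$.
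\end{proof}

\begin{example}
In Examples 1 and 2 of \cite{xr}, the matrices $A+\lambda D$ are
\[
\begin{bmatrix}\lambda&0&0\\0&2\lambda&1\\1&0&1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\lambda&0&1\\0&\lambda&1\\1&-1&1\end{bmatrix}.
\]
It is shown there that, with a constant diagonalizable $G$, all nodes must be actuated. In both cases $\phi=s-1$ and $(A,D)$ is controllable. A nonzero isospectral quotient would be one-dimensional and would carry $D=0$, which controllability of $(A,D)$ excludes. Thus $\rho=0$, and one change of gain makes the network controllable whenever $(G,S)$ is controllable.
\end{example}

\subsection{Scenarios with Isospectral Quotients}

On an isospectral quotient, each phase contributes a number of dimensions that does not grow with $N$. For a polynomial vector $p=\sum_jp_j\lambda^j$ and $v\in\CC^N$, write
\[
p[G]v=\sum_jG^jv\otimes p_j .
\]
Applying $F(G)$ to $p[G]v$ amounts to multiplying $p$ by $A+\lambda D$. In the network built on an isospectral quotient $Q$, we therefore have
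\begin{equation}\label{Rk}
R_k=\operatorname{span}\{p[G_k]s:\ p\in P(Q),\ s\text{ a column of }S\}.
\end{equation}

\begin{lemma}\label{slow}
Let $Q$ be isospectral, and let $S$ be any real $N\times M$ matrix. For every schedule with $K$ phases, the image of $L$ in $\CC^N\otimes Q$ has dimension at most $M(\dim P_0(Q)+Kh(Q))$.
\end{lemma}

\begin{proof}
We work in the quotient network. By \eqref{Rk}, every $R_k$ contains the fixed subspace $R^0=\im S\otimes P_0(Q)$, and $\dim(R_k/R^0)\le Mh(Q)$. This settles $K=1$. For $k\ge2$ we have $L_{k-1}\supseteq R_{k-1}\supseteq R^0$. So by \eqref{rec}, each later phase adds at most $Mh(Q)$ dimensions.
\end{proof}

The main task is to show that these bounds are the only obstructions, up to a bounded error per actuator. The plan is to identify the subsystem directions $x$ for which nearly all of $\CC^N\otimes x$ has already been reached. We show that they form an invariant subspace, and that on the corresponding quotient a further phase still delivers its full yield.

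Given a vector space $V$ and subspaces $L\subseteq\CC^N\otimes V$ and $W\subseteq V$, define the \emph{deficit}
\[
\delta_L(W)=\dim(L+\CC^N\otimes W)-\dim L .
\]
It is monotone and subadditive in $W$. We write $\delta_L(x)$ for $\delta_L(\CC x)$. Also, let
\[
\tau(\ell)=(n\ell+1)^2+n(n+1)+\ell .
\]
The next lemma says that a generic topology cannot conceal a large deficit. Its exceptional null set does not depend on the polynomial $p$, and this uniformity is essential later.

\begin{lemma}\label{generic}
Let $\dim V\le n$, let $L\subseteq\CC^N\otimes V$ be a subspace, and let $\ell\ge1$. For a.e.\ $G\in\mathcal U_N$, the following statements hold for all $p\in V[\lambda]$ of degree at most $n$.
\begin{enumerate}
\item[(a)] If $\delta_L(p_j)\ge\tau(\ell)$ for some $j\ge0$, then $p[G]\CC^N$ has dimension at least $\ell$ modulo $L$.
\item[(b)] If $\delta_L(p_j)\ge\tau(1)$ for some $j\ge1$, then $p[G]e_1\notin L$.
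\end{enumerate}
\end{lemma}

\begin{proof}
We use elementary dimension theory of complex algebraic sets \cite{harris}.

(a) Deficits of vectors are at most $N$, so we may assume $N\ge\tau(\ell)$. Consider the space of tuples $(X_0,\dots,X_n)$ of complex $N\times\ell$ matrices. Call a tuple \emph{bad for $p$} if the $\ell$ vectors $\sum_jX_je_i\otimes p_j$, $i=1,\dots,\ell$, are dependent modulo $L$.

If $p$ satisfies the hypothesis, these vectors, taken modulo $L$, range independently over a space of some dimension $d\ge\tau(\ell)$. The $d\times\ell$ matrices of deficient column rank have codimension $d-\ell+1$. So the tuples that are bad for $p$ have codimension at least $\tau(\ell)-\ell+1$. The polynomials $p$ that satisfy the hypothesis form a Zariski-open subset of a space of dimension at most $n(n+1)$. Hence all tuples that are bad for some such $p$ lie in one algebraic set $\mathcal Z$, of codimension greater than $(n\ell+1)^2$.

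Next, let ${\bf1}$ be the all-ones vector, and put
\[
Y=[{\bf1},X_0,\dots,X_{n-1}],\qquad Y'=[0,X_1,\dots,X_n].
\]
Let $\mathcal Y$ be the set of tuples for which $Y$ has full column rank and $Y^TY'$ is symmetric. This set is nonempty. To see this, take the path matrix $G$, with
\[
X_0=[e_1,G^ne_1,\dots,G^{(\ell-1)n}e_1],\qquad X_j=G^jX_0 .
\]
Then $Y'=GY$, and the columns of $Y$ span the same space as ${\bf1},e_1,\dots,e_{n\ell}$. These vectors are independent because $N>n\ell$.

The set $\mathcal Y$ is cut out of a Zariski-open set by at most $(n\ell+1)^2$ equations. Its codimension is at most this number, so it contains a tuple outside $\mathcal Z$. For that tuple, choose a left inverse $Y^+$ of $Y$ and set
\[
G=Y'Y^++(Y'Y^+)^T-(Y^+)^TY^TY'Y^+ .
\]
This complex matrix is symmetric and satisfies $GY=Y'$. In other words, $G{\bf1}=0$ and $X_j=G^jX_0$.

Keep this $X_0$, and choose a polynomial $f$ that vanishes on $\mathcal Z$ but not at the chosen tuple. Then $f(X_0,GX_0,\dots,G^nX_0)$ is a nonzero polynomial in $G$ on the complexification of $\mathcal U_N$. It is therefore nonzero for a.e.\ $G\in\mathcal U_N$, which proves (a).

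(b) Repeat the argument with $\ell=1$, with $X_0=e_1$ held fixed and only $X_1,\dots,X_n$ varying. Since the large deficit now occurs at some $j\ge1$, the bad tuples for $p$ form an affine subspace of codimension at least $\tau(1)$, or the empty set. The tuple used to show $\mathcal Y\ne\emptyset$ has $X_0=e_1$. The remaining steps are unchanged.
\end{proof}

We will apply Lemma \ref{generic} to subspaces $L$ that depend on earlier phases. Failure of its conclusions is a constructible condition on $G$ and a spanning matrix of $L$, by Chevalley's theorem. The failure set is thus measurable, and Fubini's theorem shows that it is null in all the parameters jointly.

Define $c_0=0$ and $c_{j+1}=c_j+\tau(c_j+n^2+1)$. The number $c_n$ depends only on $n$.

\begin{lemma}\label{core}
Consider the network built on an isospectral quotient $V$, with $S=e_1$. For a.e.\ undirected schedule with $K$ phases,
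\[
\dim L\ \ge\ \min_W\big\{N\dim W+Kh(V/W)\big\}-c_n ,
\]
where $W$ ranges over the subspaces of $V$ invariant under $A$ and $D$.
\end{lemma}

\begin{proof}
The case $K=0$ is trivial. Let $K\ge1$, $q=\dim V$ and $L=L(\theta_1,\dots,\theta_K)$.

\emph{Step 1: a gap in the deficits.} For $0\le j\le q$, let
\[
a_j=\min\{\delta_L(W):\dim W=j\},
\]
where the minimum is over all subspaces, invariant or not. Each $a_j$ is a.e.\ constant. Indeed, because the Grassmannian is projective, the existence of a $j$-dimensional $W$ with $\dim(L+\CC^N\otimes W)\le d$ is a Zariski-closed condition on a spanning matrix of $L$. By analyticity it holds either everywhere or only on a null set. Also, $\dim L=r_K$ a.e.

Let $j<q$ be the least index with
\begin{equation}\label{gap}
a_{j+1}-a_j\ge\tau(a_j+n^2+1).
\end{equation}
If there is none, then induction gives $a_q\le c_q\le c_n$. Since $a_q$ is the codimension of $L$, the lemma follows by taking $W=V$.

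Otherwise, the same induction gives $a_j\le c_j\le c_n$. Put $\ell=a_j+n^2+1$, and let $W$ attain the minimum $a_j$. Every $x\in W$ has $\delta_L(x)\le a_j<\tau(\ell)$. By \eqref{gap}, every $x\notin W$ has
\begin{equation}\label{outside}
\delta_L(x)\ge\delta_L(W+\CC x)-\delta_L(W)\ge\tau(\ell).
\end{equation}
Hence the minimizer is unique, and is given by
\begin{equation}\label{Wdef}
W=W(\theta_1,\dots,\theta_K)=\{x\in V:\delta_L(x)<\tau(\ell)\}.
\end{equation}

\emph{Step 2: $W$ is fixed and invariant.} Append a phase $\theta_{K+1}=(G,t)$, with transition matrix $\Phi$ and controllable subspace $R$. Let $L'$ and $W'$ be the subspaces associated with $(\theta_2,\dots,\theta_{K+1})$. By \eqref{reach} and \eqref{rec}, $\Phi^{-1}L'\subseteq L+R$. By \eqref{Rk}, $\dim R\le n^2$. For $x\in W'$ we have $\delta_{L'}(x)\le a_j$. Therefore $\Phi^{-1}(\CC^N\otimes x)$ has dimension at most $a_j+n^2<\ell$ modulo $L$.

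Let $\chi$ be the common characteristic polynomial of the maps $A+\lambda D$ on $V$. Substituting $G$ for $\lambda$ in the polynomial identity $\chi(A+\lambda D)=0$ gives $\chi(F(G))=0$. Reducing the function $e^{-ts}$ modulo $\chi(s)$ now shows that
\[
p(\lambda)=e^{-t(A+\lambda D)}x
\]
is a polynomial of degree less than $n$, and that $\Phi^{-1}(v\otimes x)=p[G]v$ for all $v$.

The subspace $L$ does not depend on $G$, so Lemma \ref{generic}(a) applies. Almost everywhere, and simultaneously for all $x\in W'$, every coefficient of $p$ has deficit less than $\tau(\ell)$. By \eqref{Wdef}, these coefficients lie in $W$. Since $\dim W'=\dim W$, we conclude that almost everywhere
\[
W'=e^{t(A+\lambda D)}W\quad\text{for all }\lambda .
\]
Apply Lemma \ref{shift} with $\gamma(G,t)=e^{tA}$, and again with $\gamma(G,t)=e^{t(A+D)}$. It follows that $W$ is a.e.\ a fixed subspace, invariant under $A$ and $D$.

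\emph{Step 3: full yield on the quotient.} Let $Q=V/W$, which is isospectral by Lemma \ref{class}. Let $\bar L$ be the image of $L$ in $\CC^N\otimes Q$, and let $\bar r_k$ be the generic reachable dimensions of the network built on $Q$. The middle term of \eqref{outside} is the deficit of the class of $x$ with respect to $\bar L$. So, almost everywhere, every nonzero vector of $Q$ has deficit at least $\tau(1)$.

By Lemma \ref{generic}(b), almost everywhere, $p[G]e_1\notin\bar L$ for every nonconstant $p\in P(Q)$. Equations \eqref{rec} and \eqref{Rk} then give $\bar r_{K+1}-\bar r_K\ge h(Q)$. By Lemma \ref{concave}, each earlier increment is at least as large. Thus $\bar r_K\ge Kh(Q)$, and
\begin{align*}
\dim L&=\dim\bar L+N\dim W-\delta_L(W)\\
&\ge Kh(Q)+N\dim W-c_n .\qedhere
\end{align*}
\end{proof}

We can now determine both the largest reachable dimension and the minimum number of phases. Let
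\[
\Delta=\min_Q\big\{N(n-\dim Q)+KMh(Q)\big\},
\]
where $Q$ ranges over all isospectral quotients, including zero.

\begin{theorem}\label{main}
There is a constant $c$, depending only on $n$, such that the following hold for every subsystem of order $n$ and all $1\le M\le N$.
\begin{enumerate}
\item[(a)] Every schedule with $K$ phases has $\dim L\le\Delta+nM$. If $K\ge\nu+1$, then a.e.\ undirected schedule with $K$ phases has $\dim L\ge\Delta-cM$.
\item[(b)] Suppose that $(A,BC)$ is controllable. Then every controllable schedule has
\[
K\ge\rho\,(N/M-1),
\]
and a.e.\ undirected schedule with
\[
K\ge\rho\,N/M+c
\]
is controllable.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims about every schedule follow from Lemma \ref{slow}, since $\dim P_0(Q)\le\dim Q\le n$. In particular, controllability requires $N\dim Q\le M(\dim Q+Kh(Q))$ for every isospectral $Q$.

Since the generic dimension is the maximal one, the remaining claims need only be verified for one undirected schedule. Put $c'=c_n+(n+1)n^2$ and $c=c'+2n+2$.

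First let $M=1$ and $S=e_1$. Choose the first $K-\nu-1$ phases by Lemma \ref{core}, with $V=\CC^n/W_0$. Choose the last $\nu+1$ phases by Lemma \ref{fast}, with $G$ the path matrix. Then $L$ contains $\CC^N\otimes W_0$, and the dimension of its image in $\CC^N\otimes V$ does not decrease during the last phases. By Lemma \ref{class}, the quotients of $V$ are exactly the isospectral quotients of the subsystem. Each has yield at most $n^2$. Hence $\dim L\ge\Delta-c'$.

Now suppose that $(A,D)$ is controllable, and take $K=\lceil\rho N\rceil+\nu+1$. Then $Kh(Q)\ge N\dim Q$ for every isospectral $Q$, so $\Delta=nN$ and $r_K\ge nN-c'$. By Lemmas \ref{concave} and \ref{limit}, each further phase adds a dimension until $nN$ is reached. So $\lceil\rho N\rceil+\nu+1+c'$ phases suffice.

For general $M$, divide the nodes into $M$ groups of size $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$, each containing one actuated node. Use block-diagonal network matrices. The conclusions for $M=1$ hold a.e.\ in each group, so by Fubini's theorem they can be achieved with common durations. Each group contributes at least $\Delta/M-n-c'$ dimensions, which gives (a). Since $\rho\le\nu\le n$ in case (b), each group is controllable once $K\ge\rho N/M+2n+2+c'$. This gives (b).
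\end{proof}

The lower bound also applies to each part of a network separately. The following is a switching counterpart of the partition condition in \cite[Theorem 1]{xr}, and uses the same device.

\begin{corollary}
Let $0<\rho<\infty$. Consider a set of $\widehat N$ nodes, of which $\widehat M$ are actuated and $b$ others receive an edge from outside the set in at least one phase. If the schedule has $K$ phases and is controllable, then $\widehat N\le(\widehat M+b)(1+K/\rho)$.
\end{corollary}

\begin{proof}
Regard the signals that enter the set as free inputs. The set becomes a network with $\widehat M+b$ actuated nodes, whose schedule must be controllable. Apply Lemma \ref{slow} to a quotient that attains $\rho$.
\end{proof}

If only the overall gain can be changed, the role of $N/M$ passes to the controllability index $\kappa$ of $(G,S)$. This is the least integer for which $[S,GS,\dots,G^{\kappa-1}S]$ has rank $N$.

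\begin{corollary}\label{gain}
Let $(A,BC)$ and $(G,S)$ be controllable. Every controllable gain schedule has at least $\rho(\kappa-1)$ phases, and a.e.\ gain schedule with $n(\kappa-1)+1$ phases is controllable.
\end{corollary}

\begin{proof}
By Brunovsk\'y's theorem \cite{brun}, feedback and changes of state and input coordinates turn $(G,S)$ into $M$ separate integrator chains, the longest of which has length $\kappa$. By feedback invariance, the network splits accordingly into $M$ chains of subsystems, each actuated at its first node. Lemma \ref{slow}, applied to the longest chain, gives the lower bound. In each chain the first node is controllable, so $r_1\ge n$. Lemmas \ref{concave} and \ref{limit} give the upper bound.
\end{proof}

The slowest possible growth, one dimension per switch, occurs for two-channel subsystems of every order $n\ge3$.

\begin{example}\label{ex2}
Let $(A,b)$ be a controllable single-input pair with $n\ge3$. Choose a real $\xi\ne0$ with $\xi^Tb=\xi^TAb=0$, and set
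\[
B=\begin{bmatrix}b&Ab\end{bmatrix},\qquad C=\begin{bmatrix}\xi^TA\\-\xi^T\end{bmatrix}.
\]
By the PBH test, $\xi^T$ is not a left eigenvector of $A$. So $C$ has full row rank, and $(A,D)$ is controllable. The subsystem is also observable if, for instance, $A$ is an integrator chain with $b=e_1$ and $\xi=e_n$.

The matrix $Z=b\xi^T$ satisfies $Z^2=ZAZ=0$, $ZB=0$ and $D=ZA-AZ$. Therefore
\[
A+\lambda D=(I+\lambda Z)A(I+\lambda Z)^{-1},
\]
and $Q=\CC^n$ is itself isospectral. Here $P(Q)=\{(I+\lambda Z)x:x\in\CC^n\}$ and $P_0(Q)=\ker\xi^T$. Thus $h(Q)=1$ and $\rho=n$.

With one actuated node, Lemma \ref{slow} gives $\dim L\le n-1+K$ for every schedule. Corollary \ref{gain}, applied to the path matrix, gives a matching construction. The minimum number of switches is exactly $n(N-1)$.
\end{example}

\subsection{Discussion}

We close with some consequences and limitations of the analysis.
\begin{itemize}
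\item Network-invariant modes that are equally restrictive for a constant topology can behave very differently under switching. What matters is whether they make up an entire quotient of the subsystem. Lemma \ref{class} decides this from the subsystem alone.
\item When $0<\rho<\infty$, actuators and switches can be traded against each other. As $N/M$ grows, the product of $M$ and the minimum number of phases is asymptotic to $\rho N$.
\item Directed links, negative weights and self-loops save at most a bounded number of switches, compared with undirected diffusive topologies having positive weights.
\item The constant $c$ obtained here grows doubly exponentially in $n$, and has not been optimized. Theorem \ref{main} also allows dense topologies. For gain schedules on a prescribed network with $0<\rho<\infty$, Corollary \ref{gain} gives the order of growth, but in general not the constant.
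\item The results concern exact controllability only. They do not bound the input energy, which may be large when the gains differ little or the network is large.
\end{itemize}

\end{document}
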